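# Sharp Graph Conditions for Optimal Scaling of Random-Walk Metropolis Algorithms on Targets with Bounded Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Roberts and Rosenthal obtained optimal scaling results for the random-walk Metropolis algorithm on $d$-dimensional graphical models with degree $o(d^{1/4})$ or with few triangles. We find exactly which graphs support such results, for stationary chains whose log-target has uniformly bounded second and third partial derivatives. Their formula for the mean acceptance rate holds for all such targets on a sequence of graphs if and only if the clique number is $o(d)$. The same condition is necessary and sufficient for the upper bound $0.2338\ldots$ on the acceptance rate that maximizes the limiting expected squared jumping distance. The state-by-state version of the formula holds for all such targets if and only if the Lovász number of the complementary graph is $o(d)$. Finally, if the average squared score converges to a positive constant, the $0.234$ rule holds with no condition on the graph.

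## 1. Introduction

Optimal scaling theory describes how to tune a Metropolis algorithm in high dimensions. For the random-walk Metropolis (RWM) algorithm on smooth i.i.d. targets, Roberts, Gelman and Gilks [RGG97] showed that the proposal variance should have order $1/d$ and the acceptance rate should be about $0.234$.

There are several extensions to other targets. Breyer and Roberts [BR00] and Ning [Nin22] treat finite-range Gibbs fields. Bédard [Béd07, Béd08] treats coordinates with different scales, Sherlock and Roberts [SR09] treat elliptical unimodal targets, and Mattingly, Pillai and Stuart [MPS12] treat perturbations of Gaussian measures. Dobson, Sanz-Serna and Zygalakis [DSZ26] use the symmetry of the Metropolis rule to handle many proposals on product targets. Sherlock [She13] gives coordinate-free criteria for the $0.234$ rule. They ask that the gradient norm and the curvature concentrate, that the Hessian change little over a proposal, and that no eigenvalue dominate. See [LWDR24] for a recent account.

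The closest work is that of Yang, Roberts and Rosenthal [YRR20], who express the mean acceptance rate through the roughness $I_d=d^{-1}|\nabla\log\pi^d|^2$. They deduce that the optimal acceptance rate is at most $0.234$, with equality when $I_d$ concentrates. For graphical models with bounded derivatives, they require degree $o(d^{1/4})$, or else $o(d^{3/2})$ triangles together with degree $o(d)$.

In this paper we determine how far these graph conditions can be relaxed. We assume throughout that the second and third partial derivatives of $\log\pi^d$ are bounded uniformly in $d$. The answer depends on which conclusion is wanted.

| Conclusion, for all such targets on the graphs | Exact condition |
|---|---|
| Mean acceptance formula | Clique number $o(d)$ |
| Optimal acceptance rate at most $0.2338\ldots$ | Clique number $o(d)$ |
| State-by-state acceptance formula | Lovász number of the complement $o(d)$ |
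| $0.234$ rule when $I_d$ tends to a positive constant | None |

Entrywise derivative bounds do not make the usual Taylor expansion valid on a dense graph. The Hessian may have eigenvalues of order $d$, and the third-order remainder over one proposal may have order one. We use two other arguments. The first is a commutator inequality, related to a bound on the spectral sensitivity of Boolean functions [ABKRT21]. It shows that a bounded smooth function built from interactions among $o(d)$ coordinates barely changes over a typical proposal. The second is a rigidity argument which shows that, under our derivative bounds, concentration of $I_d$ forces the rescaled Hessian to vanish.

Section 2 gives the background. Section 3 states the main results, and Section 4 gives examples. The longer proofs are in Appendices A–F.

## 2. Background on Optimal Scaling

### 2.1. Acceptance rates and ESJD

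Let $\pi^d=e^{-V_d}$ be a probability density on $\mathbb R^d$. Let $X\sim\pi^d$ and $Z\sim\mathcal N(0,\mathrm{Id})$ be independent. For the proposal $x+\ell Z/\sqrt d$, define
$$
\alpha_d(x,\ell)=\mathbb E\left[1\wedge\frac{\pi^d(x+\ell Z/\sqrt d)}{\pi^d(x)}\right],\qquad a_d(\ell)=\mathbb E\,\alpha_d(X,\ell).
$$
Since $|Z|^2/d$ has mean $1$ and variance $2/d$, the expected squared jumping distance (ESJD) differs from $\ell^2a_d(\ell)$ by at most $\ell^2\sqrt{2/d}$. As in [YRR20], we let $d\to\infty$ before optimizing in $\ell$.

**Definition 2.1.** Suppose that $a_d\to a_\infty$ pointwise along a subsequence, and that $\ell^2a_\infty(\ell)$ attains its maximum over $(0,\infty)$ at $\hat\ell$. Then $a_\infty(\hat\ell)$ is called a *limiting optimal acceptance rate*.

Write $\Phi$ for the standard normal distribution function, and put
$$
I_d(x)=\frac1d|\nabla V_d(x)|^2,\qquad \Psi(\tau)=2\Phi(-\sqrt\tau/2).
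$$
Recall that $\Psi(\tau)=\mathbb E[1\wedge e^{-W}]$ for $W\sim\mathcal N(\tau/2,\tau)$. We distinguish the *averaged formula*
$$
a_d(\ell)-\mathbb E\,\Psi(\ell^2I_d(X))\to0\quad\text{for every }\ell>0 \tag{AF}
$$
from the stronger *statewise formula*
$$
\mathbb E\,\big|\alpha_d(X,\ell)-\Psi(\ell^2I_d(X))\big|\to0\quad\text{for every }\ell>0. \tag{SF}
$$
Theorem 3.10 of [YRR20] states (AF), and its proof proceeds state by state.

Define $\psi$ on $(0,1]$ by $\psi(\Psi(\tau))=-\tau\Psi'(\tau)$ and $\psi(1)=0$. If $a=2\Phi(-m)$, then
$$
\psi(a)=m\Phi'(m),\qquad \psi'(a)=(m^2-1)/2.
$$
So $\psi$ is strictly concave, and $\psi(0+)=0$. The function $\tau\Psi(\tau)$ has a unique maximizer $\tau_*\approx2.38^2$. The number $a_*=\Psi(\tau_*)=0.2338\ldots$ is the unique fixed point of $\psi$, and $\beta:=\psi'(a_*)\approx0.21$ lies in $(0,1)$.

**Proposition 2.2** ([YRR20, Theorem 3.13], using [She06]). *If (AF) holds and the laws of $I_d(X)$ are tight, then every limiting optimal acceptance rate is at most $a_*$.*

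*Proof.* Along a further subsequence $I_d(X)\Rightarrow I$, so $a_\infty(\ell)=\mathbb E\Psi(\ell^2I)$. For $a=a_\infty(\hat\ell)$, the first-order condition and Jensen's inequality give $a=\mathbb E\psi(\Psi(\hat\ell^2I))\le\psi(a)$. Since $\psi(a)/a$ is strictly decreasing, $a\le a_*$. ∎

### 2.2. Graphical models

A target is *Markov* for a graph $G$ on $\{1,\dots,d\}$ if $\partial_i\partial_jV_d\equiv0$ whenever $i\ne j$ are not adjacent. Write $\omega(G)$ for the size of the largest clique, and set
$$
\theta(G)=\max\big\{\lambda_{\max}(A):\ A\succeq0,\ A_{ii}=1,\ A_{ij}=0\text{ for non-adjacent }i\neq j\big\}.
$$
This is the Lovász number of the complement of $G$ [Lov79]. It lies between $\omega(G)$ and the chromatic number of $G$.

A function has *order at most $m$* if it is a finite sum of functions that each depend on at most $m$ coordinates. There is no restriction on the number of summands or on their size.

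Let $R_i$ be the operator that sets $x_i=0$. Every function $\varphi$ satisfies
$$
\varphi=\sum_{S\subseteq\{1,\dots,d\}}\varphi_S,\qquad \varphi_S=\prod_{i\in S}(1-R_i)\prod_{i\notin S}R_i\,\varphi. \tag{1}
$$
If $\varphi$ has order at most $m$, then $\varphi_S=0$ for $|S|>m$. So the summands can be chosen bounded if $\varphi$ is bounded, and as smooth as $\varphi$. In particular, derivatives and translates of $\varphi$ have order at most $m$. For a Markov target, $(V_d)_S=0$ unless $S$ is a clique, so $V_d$ has order at most $\omega(G)$.

## 3. Main Results

Our standing assumption is that $V_d\in C^3(\mathbb R^d)$ and, for some $K$ independent of $d$,
$$
\sup_{x,i,j}|\partial_i\partial_jV_d(x)|\le K,\qquad \sup_{x,i,j,k}|\partial_i\partial_j\partial_kV_d(x)|\le K. \tag{B}
$$
Given graphs $G_d$, we call a sequence of targets *admissible* if it satisfies (B) for some $K$ and each $\pi^d$ is Markov for $G_d$.

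**Remark 3.1.** Condition (B) is part of the smoothness hypothesis in Corollaries 3.1 and 3.11 of [YRR20]. We do not assume that the density or the gradient is bounded. The general conditions (A1)–(A4) of [YRR20] allow some derivatives to grow with $d$, and such targets are not covered here. We also make no claim about diffusion limits or mixing times.

### 3.1. The averaged formula and the clique number

The first result does not refer to a graph.

**Theorem 3.2** (Interactions of sublinear order). *Suppose that (B) holds and $V_d$ has order at most $m_d=o(d)$. Then (AF) holds, and every limiting optimal acceptance rate is at most $a_*$.*

*Proof.* See Appendix B. ∎

A single clique of linear size is enough to break both conclusions.

**Theorem 3.3** (Exact condition for the averaged formula). *For graphs $G_d$ on $d$ vertices, the following are equivalent.*

1. *$\omega(G_d)=o(d)$.*
2. *Every admissible sequence satisfies (AF).*
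3. *Every limiting optimal acceptance rate of every admissible sequence is at most $a_*$.*

*When the first statement fails, the counterexample can also be given uniformly bounded first partial derivatives.*

*Proof.* Statement 1 implies 2 by Theorem 3.2. Statement 2 implies 3 by Proposition 2.2, since (B) gives $\mathbb EI_d(X)\le K$ (Lemma A.1). Appendix C shows that 3 fails whenever 1 fails. ∎

### 3.2. The statewise formula and the Lovász number

**Theorem 3.4** (Exact condition for the statewise formula). *For graphs $G_d$ on $d$ vertices, the following are equivalent.*

1. *$\theta(G_d)=o(d)$.*
2. *Every admissible sequence satisfies (SF).*
3. *Every admissible sequence of Gaussian targets satisfies (SF).*

*Proof.* See Appendix D. ∎

In particular, degree $o(d)$ suffices for (SF), and so does chromatic number $o(d)$.

**Remark 3.5.** The necessity of $\theta(G_d)=o(d)$ uses targets with unbounded gradient. If the first partial derivatives are uniformly bounded as well, then order $o(d)$ already gives (SF); see the end of Appendix B. By Theorem 3.3, the exact condition for (SF) in that smaller class is $\omega(G_d)=o(d)$.

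### 3.3. Concentrated roughness

**Theorem 3.6** (The $0.234$ rule on arbitrary graphs). *Suppose that (B) holds and $I_d(X)\to c>0$ in probability. Then (SF) holds and $a_d(\ell)\to2\Phi(-\ell\sqrt c/2)$. The limiting ESJD has the unique maximizer $\hat\ell=\sqrt{\tau_*/c}\approx2.38/\sqrt c$, with acceptance rate $a_*$.*

*Proof.* See Appendix E. ∎

Thus the degree hypothesis can be deleted from [YRR20, Corollary 3.1].

## 4. Examples and Applications

### 4.1. Dense models

**Example 4.1.** Theorem 3.2 applies to every pairwise model satisfying (B), even on the complete graph. For instance, take a product target satisfying (B) and add a soft sum-to-zero constraint:
$$
V_d(x)=\sum_iw(x_i)+\frac12\Big(\sum_ix_i\Big)^2+\text{const}.
$$
Every off-diagonal Hessian entry equals $1$, so condition (A1) of [YRR20] fails for all neighbourhoods of size $o(d)$. The Hessian also has an eigenvalue of order $d$, which the criteria of [She13] exclude. Nevertheless (AF) holds.

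**Example 4.2.** In Theorem 3.6, the constant $K$ cannot be allowed to grow, however slowly. Let $u_d$ be the distance to $2\mathbb Z$, mollified at a scale that tends to zero as slowly as we please. Put
$$
V_d(x)=\tfrac12|x|^2+u_d\Big(\sum_ix_i\Big)+\text{const}.
$$
The density relative to the standard Gaussian lies in $[e^{-1},e]$. Under the Gaussian, $\sum_ix_i$ is asymptotically uniform modulo $2$. Hence $I_d(X)\to2$ in probability. The lower density bound gives $\liminf_d a_d(\ell)\ge e^{-1}\Psi(\ell^2)$, which exceeds $\Psi(2\ell^2)$ for large $\ell$. So (AF) fails.

### 4.2. Comparing the two graph conditions

The next proposition uses known methods. Part 1 is a weak form of results of Alon and Kahale [AK98]. Part 2 applies the randomized graph product, as used by Feige [Fei97], to the Frankl–Wilson graphs [FW81].

**Proposition 4.3.**

1. *If $G$ has $d$ vertices and $\theta(G)\ge\varepsilon d$, then $\omega(G)+1\ge(\varepsilon d/2)^{\varepsilon/2}$.*
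2. *For each $\delta>0$ there is $c_\delta>0$ such that, for all large $d$, some graph on $d$ vertices has $\omega\le d^\delta$ and $\theta\ge c_\delta d$.*

*Proof.* See Appendix F. ∎

Together with Theorems 3.3 and 3.4, this gives the largest clique sizes that guarantee each formula.

**Corollary 4.4.** *Let $1\le k_d\le d$ be integers. Consider all sequences of targets that satisfy (B) and are Markov for graphs with clique number at most $k_d$. They all satisfy (AF) if and only if $k_d=o(d)$. They all satisfy (SF) if and only if $k_d=d^{o(1)}$.*

For example, a typical random graph with edge probability $1/2$ has degrees near $d/2$ and about $d^3/48$ triangles. Its cliques have size $O(\log d)$, so both formulas hold for all admissible targets on such graphs.

## Appendix A. Preliminary Lemmas

Assume (B). We drop the index $d$ and rescale so that proposals have the form $Y+\ell Z$. Put $Y=\sqrt d\,X$, $U(y)=V(y/\sqrt d)$ and
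$$
v=\nabla U,\qquad H=\nabla^2U,\qquad D=\operatorname{tr}H,\qquad I=|v|^2,\qquad N=I-D.
$$
Then $I(Y)=I_d(X)$. Functions inside expectations are evaluated at $Y$ unless stated otherwise. With $\|\cdot\|$ the Frobenius norm, (B) gives
$$
|D|\le K,\qquad\|H\|\le K,\qquad|\nabla D|\le K,\qquad\|\nabla H\|\le K. \tag{2}
$$

By Taylor's theorem,
$$
1=\int e^{-V(x-\lambda e_i)}dx\ge\mathbb E\,e^{\lambda\partial_iV(X)-K\lambda^2/2}\qquad(\lambda\in\mathbb R).
$$
So each moment of $\partial_iV(X)$, and hence of $I$, is bounded uniformly in $i$ and $d$. We may therefore integrate by parts:
$$
\mathbb E\operatorname{div}u=\mathbb E\,v\cdot u, \tag{3}
$$
for every $C^1$ vector field $u$ such that $u$ and $\nabla u$ are bounded by a polynomial in $|v|$.

**Lemma A.1.** *We have $\mathbb EI=\mathbb ED\le K$, and*
$$
\mathbb EN^2=\mathbb E\|H\|^2+\mathbb E\,v^THv,\qquad \mathbb E[IN]=2\,\mathbb E\,v^THv.
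$$

*Proof.* Taking $u=Fv$ in (3) gives $\mathbb E[FN]=\mathbb E\,v\cdot\nabla F$. The choices $F=1$ and $F=I$ give the first and last claims. The choice $F=N$ gives $\mathbb EN^2=2\mathbb Ev^THv-\mathbb Ev\cdot\nabla D$. Finally, $u=Hv$ gives $\mathbb Ev\cdot\nabla D=\mathbb Ev^THv-\mathbb E\|H\|^2$. ∎

Call a sequence of scalar, vector or matrix functions $\varphi$ *slow* if $\|\varphi(Y+sZ)-\varphi(Y)\|\to0$ in probability for every real $s$.

**Lemma A.2.**

1. *If $\|\varphi(Y)\|\to0$ in probability, then $\|\varphi(Y+sZ)\|\to0$ in probability for every $s$.*
2. *If $\varphi$ is $C^1$ and square integrable, and $\mathbb E\|\nabla\varphi\|^2\to0$, then $\varphi$ is slow.*

*Proof.* Put $t=s^2$ and let $B$ be a Brownian motion independent of $Y$. Let $\mathsf P$ be the law of $(Y+B_r)_{r\le t}$. Let $\mathsf Q$ be the law on $[0,t]$ of the stationary reversible diffusion $dY_r=-\frac12v(Y_r)dr+dB_r$, whose drift is Lipschitz.

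By Itô's formula and (2), the $L^2$ norm of $v(Y+B_r)$ is at most $\sqrt K+K\sqrt r+Kr/2$. Girsanov's theorem then gives
$$
\mathrm{KL}(\mathsf P\,|\,\mathsf Q)=\frac18\int_0^t\mathbb E|v(Y+B_r)|^2dr\le C(K,t).
$$
By the entropy inequality, $\mathsf P(E)\le(C(K,t)+\log2)/\log(1/\mathsf Q(E))$ for every event $E$. So it suffices to prove both convergences under $\mathsf Q$.

The first follows from stationarity. The second follows from the spectral theorem, which gives $\mathbb E_{\mathsf Q}\|\varphi(Y_t)-\varphi(Y_0)\|^2\le t\,\mathbb E\|\nabla\varphi\|^2$. ∎

Define $\xi=v(Y)\cdot Z$ and $Q=Z^TH(Y)Z$. Then $\mathbb E\xi^2\le K$ and $\mathbb EQ^2\le3K^2$.

**Lemma A.3.** *If $H$ and $D$ are slow, then for every real $s$,*
$$
U(Y+sZ)-U(Y)-s\xi-\tfrac12s^2Q\to0\quad\text{in }L^2. \tag{4}
$$

*Proof.* Fix $Y=y$ and regard the left side as a function $R$ of $Z$. Put $t=s^2$ and
$$
\epsilon_r(y)^2=\mathbb E_Z\big(D(y+\sqrt rZ)-D(y)\big)^2.
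$$
The heat equation gives $|\mathbb E_ZR|\le\frac12\int_0^t\epsilon_r(y)dr$. Together with Gaussian integration by parts, it also gives
$$
\mathbb E_Z\nabla R=\frac s2\int_0^t\mathbb E_Z\nabla D(y+\sqrt rZ)\,dr=\frac s2\int_0^tr^{-1/2}\,\mathbb E_Z\big[Z\big(D(y+\sqrt rZ)-D(y)\big)\big]dr.
$$
By Bessel's inequality, $|\mathbb E_Z\nabla R|\le\frac{|s|}2\int_0^tr^{-1/2}\epsilon_r(y)dr$. Also $\nabla^2R=t\,(H(y+sZ)-H(y))$. Two applications of the Gaussian Poincaré inequality give
$$
\mathbb E_ZR^2\le(\mathbb E_ZR)^2+|\mathbb E_Z\nabla R|^2+\mathbb E_Z\|\nabla^2R\|^2.
$$
Now average over $Y$. Since $H$ and $D$ are bounded and slow, each term tends to zero by dominated convergence. ∎

**Lemma A.4.** *If $\mathbb E\|H\|^2\to0$, then (SF) holds.*

*Proof.* Lemma A.1 and Cauchy–Schwarz give $\mathbb EN^2\to0$. By Lemma A.2, the functions $H$, $N$ and $v$ are slow. Since $|v(Y)|$ is tight, $I$ is slow, and hence so is $D=I-N$. Thus (4) holds.

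Given $Y$, the variable $Q$ has mean $D$ and variance $2\|H\|^2$. So $Q-I\to0$ in $L^2$, and
$$
U(Y+\ell Z)-U(Y)-\ell\xi-\tfrac12\ell^2I\to0\quad\text{in }L^2.
$$
Given $Y$, we have $\xi\sim\mathcal N(0,I)$. The claim follows because $w\mapsto1\wedge e^{-w}$ is Lipschitz. ∎

## Appendix B. Proof of Theorem 3.2

We first show that bounded smooth functions of low order have small gradients. This makes $U$ asymptotically quadratic along a proposal. Reversibility then identifies the law of that quadratic.

### B.1. Functions of low order

The next lemma is a continuous relative of the bounds on spectral sensitivity by degree in [ABKRT21, Section 4]. We use Bernstein's inequality [Boa54, Chapter 11]: if $F$ is entire, $|F(z)|\le Ce^{\sigma|z|}$, and $F$ is bounded on $\mathbb R$, then $|F'(0)|\le\sigma\sup_{\mathbb R}|F|$.

**Lemma B.1.** *Let $\varphi$ be a bounded measurable real function of order at most $m$. For every real $f\in L^2(\mathbb R^d)$ and every $\eta>0$,*
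$$
\sum_{j=1}^d\int f(x)f(x+\eta e_j)\big(\varphi(x+\eta e_j)-\varphi(x)\big)^2dx\le4m\,\|\varphi\|_\infty^2\|f\|_2^2.
$$

*Proof.* On $L^2(\mathbb R^d)$, let $A_jf=\frac12\big(f(\cdot+\eta e_j)+f(\cdot-\eta e_j)\big)$. These are commuting self-adjoint contractions. Put $A=\sum_jA_j$ and $A_S=\sum_{j\in S}A_j$. Let $M$ and $M_S$ denote multiplication by $\varphi$ and by the component $\varphi_S$ in (1).

Since $A_j$ commutes with $M_S$ for $j\notin S$,
$$
e^{izA}Me^{-izA}=\sum_{|S|\le m}e^{izA_S}M_Se^{-izA_S}\qquad(z\in\mathbb C).
$$
The right side has operator norm at most $Ce^{2m|z|}$ for some finite $C$. For real $z$, the left side has operator norm $\|\varphi\|_\infty$. Bernstein's inequality does not involve $C$. Applying it to each matrix element gives
$$
\|[A,M]\|_{\rm op}\le2m\|\varphi\|_\infty.
$$
Hence $\|[M,[A,M]]\|_{\rm op}\le4m\|\varphi\|_\infty^2$. Expanding $[M,[A,M]]=2MAM-M^2A-AM^2$ shows that the sum in the lemma equals $-\langle f,[M,[A,M]]f\rangle$. ∎

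**Lemma B.2.** *Assume (B). Let $\varphi\in C^2$ have order at most $m$, where $1\le m\le d$. Suppose that $|\varphi|$, $|\partial_j\varphi|$ and $|\partial_j^2\varphi|$ are at most $b$ for all $j$. Then*
$$
\frac1d\,\mathbb E|\nabla\varphi(X)|^2\le(9+\sqrt K)\,b^2\,(m/d)^{1/3}.
$$

*Proof.* Take $f=\sqrt{\pi^d}$ and write $\delta_j\varphi=\varphi(\cdot+\eta e_j)-\varphi$. Since $\mathbb E(\partial_jV(X))^2=\mathbb E\,\partial_j^2V(X)\le K$,
$$
\|f(\cdot+\eta e_j)-f\|_2\le\eta\|\partial_jf\|_2\le\eta\sqrt K/2.
$$
Also $|\delta_j\varphi|\le b\eta$. Replacing $f(x+\eta e_j)$ by $f(x)$ in Lemma B.1 therefore gives
$$
\sum_j\mathbb E(\delta_j\varphi(X))^2\le4mb^2+d\,b^2\eta^3\sqrt K/2.
$$
By Taylor's theorem, $(\partial_j\varphi)^2\le2(\delta_j\varphi)^2/\eta^2+b^2\eta^2/2$. Hence
$$
\frac1d\mathbb E|\nabla\varphi(X)|^2\le b^2\Big(\frac{8m}{d\eta^2}+\eta\sqrt K+\frac{\eta^2}2\Big).
$$
Choose $\eta=(m/d)^{1/3}$. ∎

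### B.2. The Hessian and its trace are slow

Fix $\delta\in(0,1)$ and put
$$
\varphi_{jk}(x)=\frac{\partial_jV(x+\delta e_k)-\partial_jV(x)}\delta.
$$
By (B), this function is within $K\delta$ of $\partial_j\partial_kV$. It satisfies the hypotheses of Lemma B.2 with $m=m_d$ and $b=2K/\delta$.

Let $H^\delta(y)$ be the matrix with entries $d^{-1}\varphi_{jk}(y/\sqrt d)$. Then $\|H^\delta-H\|\le K\delta$ and $|\operatorname{tr}H^\delta-D|\le K\delta$ everywhere. By Lemma B.2,
$$
\mathbb E\|\nabla H^\delta\|^2=\frac1{d^3}\sum_{j,k}\mathbb E|\nabla\varphi_{jk}(X)|^2\to0,\qquad
\mathbb E|\nabla\operatorname{tr}H^\delta|^2\le\frac1{d^2}\sum_j\mathbb E|\nabla\varphi_{jj}(X)|^2\to0.
$$
So $H^\delta$ and its trace are slow, by Lemma A.2. Since $\delta$ is arbitrary, $H$ and $D$ are slow, and (4) holds.

### B.3. Identifying the limit

Pass to any subsequence along which $(\xi,Q,I)$ converges in law, and denote the limit by $(\bar\xi,\bar Q,\bar I)$. These variables have finite second moments. Replacing $Z$ by $-Z$ shows that $(\bar\xi,\bar Q)$ and $(-\bar\xi,\bar Q)$ have the same law.

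Define
$$
T(y,z)=\Big(\tfrac12\big(U(y+z)-U(y-z)\big),\ U(y+z)+U(y-z)-2U(y)\Big).
$$
By (4), for each fixed $s$,
$$
T(Y,Z)=(\xi,Q)+o_{\mathbb P}(1),\qquad T(Y+sZ,-Z)=(-\xi-sQ,\,Q)+o_{\mathbb P}(1).
$$
The involution $(y,z)\mapsto(y+sz,-z)$ preserves the measure
$$
\big(e^{-U(y)}\wedge e^{-U(y+sz)}\big)\,e^{-|z|^2/2}\,dy\,dz.
$$
Apply this invariance to $\sin(uT_1)\chi(T_2)$, where $u\in\mathbb R$ and $\chi$ is bounded and continuous. In the limit we obtain, for every $s\ge0$,
$$
\mathbb E\Big[\big(\sin(u\bar\xi)+\sin(u(\bar\xi+s\bar Q))\big)\,\chi(\bar Q)\,\big(1\wedge e^{-s\bar\xi-s^2\bar Q/2}\big)\Big]=0.
$$
Take the right derivative at $s=0$. For $s\le1$, the difference quotients are dominated by a multiple of $|\bar\xi|+|\bar Q|$. Using the symmetry of $\bar\xi$, we get
$$
u\,\mathbb E\big[\bar Q\cos(u\bar\xi)\chi(\bar Q)\big]=2\,\mathbb E\big[\bar\xi^+\sin(u\bar\xi)\chi(\bar Q)\big]=\mathbb E\big[\bar\xi\sin(u\bar\xi)\chi(\bar Q)\big].
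$$

Let $\gamma(u)=\mathbb E[\cos(u\bar\xi)\mid\bar Q]$, which is almost surely a $C^1$ function of $u$. The last identity gives $\gamma'(u)=-u\bar Q\gamma(u)$ almost surely for all rational $u$, and hence for all $u$. So $\gamma(u)=e^{-u^2\bar Q/2}$. This forces $\bar Q\ge0$ and shows that $\bar\xi\sim\mathcal N(0,\bar Q)$ given $\bar Q$.

On the other hand, $\xi\sim\mathcal N(0,I)$ given $Y$. Therefore
$$
\mathbb Ee^{-u^2\bar Q/2}=\mathbb E\cos(u\bar\xi)=\mathbb Ee^{-u^2\bar I/2}\qquad(u\in\mathbb R).
$$
Thus $\bar Q$ and $\bar I$ have the same law, although they need not be equal. By (4),
$$
a_d(\ell)\to\mathbb E\big[1\wedge e^{-\ell\bar\xi-\ell^2\bar Q/2}\big]=\mathbb E\Psi(\ell^2\bar Q)=\mathbb E\Psi(\ell^2\bar I).
$$
Every subsequence has a further subsequence of this kind, so (AF) holds. Proposition 2.2 completes the proof. ∎

*Proof of Remark 3.5.* If also $|\partial_jV|\le K$, apply Lemma B.2 to $\varphi=\partial_jV$. This gives $\mathbb E\|H\|^2=d^{-2}\sum_j\mathbb E|\nabla\partial_jV(X)|^2\to0$, and Lemma A.4 applies. ∎

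## Appendix C. The Counterexample for Theorem 3.3

Suppose that, along a subsequence, $G_d$ has a clique of size $n$ with $n/d\to\varepsilon>0$. Label it $\{1,\dots,n\}$. For the other values of $d$, use the standard Gaussian target.

**Step 1: the target.** Let $f=e^{-w}$ be the probability density with $w(x)=\sqrt{1+x^2}+\text{const}$. Put $J=\mathbb E_f(w')^2=\mathbb E_fw''$ and
$$
S(x)=\sum_{i\le n}\big(w(x_i)-\mathbb E_fw\big).
$$
Let $g$ be a smooth positive probability density on $\mathbb R$ whose logarithm is affine near $+\infty$ and near $-\infty$. Such densities are $L^1$-dense among all probability densities. Define
$$
\pi^d(x)\propto g(S(x))\prod_{i\le n}f(x_i)\prod_{i>n}f(x_i/d).
$$
This target is Markov for $G_d$. The first three derivatives of $w$ and $\log g$ are bounded, so the partial derivatives of $V_d$ of orders one to three are bounded uniformly in $d$.

**Step 2: the acceptance curve.** Under $f$, the variable $w(x_1)$ has finite variance and a density in $L^{3/2}$, so its third convolution power is bounded. By the local limit theorem for densities [Pet75, Chapter VII], the density of $S/\sqrt n$ under $f^{\otimes n}$ converges uniformly to a centred normal density.

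Consequently, under $\pi^d$ the density of $S$ converges to $g$ in $L^1$. Moreover, the first $n$ coordinates have density $O(\sqrt n)$ relative to $f^{\otimes n}$.

Under $f^{\otimes n}$, the averages of $w'(x_i)^2$ and of $w''(x_i)$ deviate from $J$ by a fixed amount with probability $O(1/n)$. They therefore converge to $J$ in probability under $\pi^d$ as well. By Taylor's theorem, the proposed increment of $S$ is asymptotically independent of $S$, with limit
$$
W\sim\mathcal N(\tau/2,\tau),\qquad\tau=\varepsilon J\ell^2.
$$
The coordinates $i>n$ change $V_d$ by at most $\ell d^{-3/2}\sum_i|Z_i|$, which tends to zero. The density of the first $n$ coordinates is proportional to $e^{-S}g(S)$. Hence
$$
a_d(\ell)\to A_g(\tau):=\mathbb E\int\min\{g(r),\,e^{-W}g(r+W)\}\,dr.
$$
This expression is defined for any probability density $g$, and is continuous in $\tau>0$. Since $\mathbb Ee^{-W}=1$ and $\mathbb Ee^{-W/2}=e^{-\tau/8}$,
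$$
|A_g(\tau)-A_h(\tau)|\le2\|g-h\|_1,\qquad A_g(\tau)\le e^{-\tau/8}. \tag{5}
$$
The second bound uses $\min(p,q)\le\sqrt{pq}$ and Cauchy–Schwarz.

**Step 3: a profile whose optimal rate exceeds $a_*$.** For $L>0$, put $\delta=e^{-L}$ and
$$
g_L(r)=\frac{e^r\mathbf 1_{[-L,0]}(r)}{1-\delta}.
$$
Then $A_{g_L}(\tau)=\int g_L(r)\,\mathbb P(r+W\in[-L,0])\,dr$. The function
$$
b(p,q)=\int_{-\infty}^pe^r\,\mathbb P(r+W\le q)\,dr=\mathbb E\min(e^p,e^{q-W})
$$
is symmetric in $p$ and $q$, because tilting the law of $W$ by $e^{-W}$ gives the law of $-W$. By inclusion–exclusion,
$$
(1-\delta)A_{g_L}=b(0,0)-2b(-L,0)+b(-L,-L)=(1+\delta)\Psi-2\delta(1-r_L),
$$
where $r_L(\tau)=\mathbb E(1-e^{L-W})^+$. With $\eta=2\delta/(1-\delta)$, this reads
$$
A_{g_L}=\Psi-\eta(1-\Psi)+\eta\,r_L. \tag{6}
$$
As $L\to\infty$, both $r_L$ and $r_L'$ tend to zero locally uniformly on $(0,\infty)$. Indeed, they are bounded by the integrals over $[L,\infty)$ of the density of $W$ and of the absolute value of its $\tau$-derivative.

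Let $\tau_L$ be any maximizer of $\tau A_{g_L}(\tau)$. By (5) and (6), maximizers exist and $\tau_L\to\tau_*$. Put $F=\Psi(\tau_L)$, so that $F\to a_*$. The first-order condition $A_{g_L}=-\tau A_{g_L}'$ becomes
$$
F-\eta(1-F)=(1+\eta)\psi(F)+o(\eta).
$$
Since $\psi(a_*)=a_*$, this gives $F-\psi(F)=\eta+o(\eta)$, and so $F-a_*=\eta/(1-\beta)+o(\eta)$. Substituting in (6),
$$
A_{g_L}(\tau_L)-a_*=\eta\Big(\frac\beta{1-\beta}+a_*\Big)+o(\eta).
$$
We can therefore fix $L$ such that $A_{g_L}>a_*$ at every maximizer.

**Step 4: smoothing.** Take densities $g$ as in Step 1 that converge to $g_L$ in $L^1$. By (5), $\tau A_g(\tau)$ converges uniformly to $\tau A_{g_L}(\tau)$. Its maximizers stay in a compact subset of $(0,\infty)$, and accumulate only at maximizers of the limit. So for some such $g$, we have $A_g>a_*$ at every maximizer. The corresponding admissible sequence has a limiting optimal acceptance rate greater than $a_*$. ∎

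## Appendix D. Proof of Theorem 3.4

**Statement 1 implies 2.** In the original coordinates, put $N_i=(\partial_iV)^2-\partial_i^2V$, so that $N(Y)=d^{-1}\sum_iN_i(X)$. If $i\ne j$ are not adjacent, then $N_j$ does not depend on $x_i$. Integrating by parts in $x_i$ gives
$$
\mathbb E[N_iN_j]=\mathbb E[\partial_iV\,\partial_iN_j]=0.
$$
This orthogonality is the observation behind condition (A2) of [YRR20].

The matrix $\Gamma=(\mathbb E[N_iN_j])$ is positive semidefinite, and its diagonal entries are at most a constant $C=C(K)$. Raising them all to $C$ produces $C$ times a matrix allowed in the definition of $\theta(G_d)$. Hence $\lambda_{\max}(\Gamma)\le C\theta(G_d)$, and
$$
\mathbb EN^2=d^{-2}\,\mathbf 1^T\Gamma\mathbf 1\le C\,\theta(G_d)/d\to0.
$$
By Lemma A.1, $\mathbb E\|H\|^2=\mathbb EN^2-\frac12\mathbb E[IN]\to0$. Lemma A.4 gives (SF).

**Statement 2 implies 3.** This is immediate.

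**Statement 3 implies 1.** Suppose that $\theta(G_d)\ge\varepsilon d$ along a subsequence. Let $A$ attain $\theta(G_d)$, and take the centred Gaussian target with precision matrix $\Lambda=(A+\mathrm{Id})/2$. This sequence is admissible with $K=1$.

The expansion (4) is exact here, with $Q=Z^T\Lambda Z/d\ge0$ and $\mathbb EQ=1$. A proposal is certainly accepted if $\xi\le-5\ell$ and $Q\le10$. By Markov's inequality,
$$
\alpha_d(x,\ell)\ge\Phi\big(-5\ell/\sqrt{I_d(x)}\big)-\tfrac1{10}.
$$
So there is $M=M(\ell)$ such that $I_d(x)\ge M$ implies both $\alpha_d(x,\ell)\ge1/3$ and $\Psi(\ell^2I_d(x))\le1/6$.

The variable $I_d(X)=|\Lambda X|^2/d$ has the same law as $Q$, and $\lambda_{\max}(\Lambda)\ge\varepsilon d/2$ along the subsequence. Therefore
$$
\mathbb E\big|\alpha_d(X,\ell)-\Psi(\ell^2I_d(X))\big|\ge\tfrac16\,\mathbb P\big(\varepsilon Z_1^2/2\ge M\big)>0
$$
along the subsequence, and (SF) fails. ∎

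## Appendix E. Proof of Theorem 3.6

By Lemma A.4, it suffices to show that $\mathbb E\|H\|^2\to0$. The guiding fact is that if $|\nabla U|$ is exactly constant, then $H$ solves the Riccati equation $H'=-H^2$ along gradient lines. This mechanism is familiar from splitting theorems [CG71]. We derive a weak form of the equation and show that, with the bounds (2), it forces $H$ to vanish.

**Step 1: the gradient of $I$ vanishes.** By the moment bounds, $I\to c$ in $L^2$, and so $c\le K$. Put $h=Hv=\frac12\nabla I$. Applying (3) to $(I-c)h$ gives
$$
2\,\mathbb E|h|^2=\mathbb E\big[(I-c)\big(v^THv-\|H\|^2-v\cdot\nabla D\big)\big]\to0.
$$

**Step 2: a weak Riccati equation.** Let $p_k=\operatorname{tr}H^k$ for $k\ge1$. By (2), $|p_k|\le K^k$ and $|\nabla p_k|\le kK^k$. Since $\nabla h=H^2+(v\cdot\nabla)H$,
$$
v\cdot\nabla p_k=k\langle H^{k-1},\nabla h\rangle-k\,p_{k+1}. \tag{7}
$$
For $m\ge1$,
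$$
\operatorname{div}H^m=\sum_i(\partial_iH^{m-1})He_i+H^{m-1}\nabla D,
$$
so Cauchy–Schwarz and (2) give $|\operatorname{div}H^m|\le mK^m$.

Let $P$ be a fixed polynomial in finitely many of the $p_j$. Applying (3) to $PH^{k-1}h$ gives
$$
\mathbb E\big[P\langle H^{k-1},\nabla h\rangle\big]=\mathbb E\big[\big(PH^{k-1}v-P\operatorname{div}H^{k-1}-H^{k-1}\nabla P\big)\cdot h\big].
$$
The vector in parentheses is bounded in $L^2$ uniformly in $d$. By Step 1, the right side tends to zero.

Now let $F$ be a fixed polynomial in the $p_j$. Combine the last limit with (7), with $\mathbb E[FN]=\mathbb Ev\cdot\nabla F$, and with $N-(c-p_1)\to0$ in $L^2$. We obtain
$$
\sum_kk\,\mathbb E\Big[p_{k+1}\frac{\partial F}{\partial p_k}\Big]=\mathbb E[(p_1-c)F]+o(1). \tag{8}
$$
Note that $|p_1-c|\le2K$.

**Step 3: there are no large eigenvalues.** Let $\lambda_j$ be the eigenvalues of $H(Y)$. The measures $\nu_d=\mathbb E\sum_j\lambda_j^2\delta_{\lambda_j}$ are supported on $[-K,K]$ and have mass at most $K^2$. Let $\nu$ be a subsequential weak limit. For odd $k\ge3$, (8) with $F=p_k$ gives
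$$
k\int|\lambda|^{k-1}d\nu\le2K\int|\lambda|^{k-2}d\nu.
$$
By Hölder's inequality,
$$
\|\lambda\|_{L^{k-1}(\nu)}\le\frac{2K}k\,\nu(\mathbb R)^{1/(k-1)}.
$$
Letting $k\to\infty$ shows that $\nu$ has no mass away from $0$. Hence $\mathbb E|p_3|\le\int|\lambda|\,d\nu_d\to0$.

**Step 4: the Frobenius norm vanishes.** Let $(\bar p_1,\bar p_2)$ be a subsequential limit in law of $(p_1,p_2)$, and put $q=\bar p_1+2K\in[K,3K]$. Apply (8) to $F=p_2^m(p_1+2K)^n$, with $m\ge0$ and $n\ge1$. By Step 3 the term containing $p_3$ disappears, leaving
$$
n\,\mathbb E\big[\chi(\bar p_2)\,\bar p_2\,q^{n-1}\big]=\mathbb E\big[(\bar p_1-c)\,\chi(\bar p_2)\,q^n\big]
$$
for $\chi(t)=t^m$. By the Weierstrass theorem, this holds for all continuous $\chi$ on $[0,K^2]$. Taking $\chi(t)=(t-\epsilon)^+$ gives
$$
n\epsilon\,\mathbb E[\chi(\bar p_2)q^{n-1}]\le6K^2\,\mathbb E[\chi(\bar p_2)q^{n-1}].
$$
For $n>6K^2/\epsilon$, this forces $\bar p_2\le\epsilon$ almost surely. Since $\epsilon>0$ is arbitrary, $\bar p_2=0$. Hence $\mathbb E\|H\|^2=\mathbb Ep_2\to0$.

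Lemma A.4 now gives (SF), so $a_d(\ell)\to\Psi(c\ell^2)$. The remaining claims follow from the definition of $\tau_*$. ∎

## Appendix F. Proof of Proposition 4.3

**Part 1.** An optimal matrix $A$ is the Gram matrix of unit vectors $u_i$, with non-adjacent vertices represented by orthogonal vectors. There is a unit vector $e$ with $\sum_i\langle u_i,e\rangle^2\ge\varepsilon d$. So at least $\varepsilon d/2$ vertices have $\langle u_i,e\rangle^2\ge\varepsilon/2$.

By Bessel's inequality, an independent set among these vertices has size at most $r=\lfloor2/\varepsilon\rfloor$. The Erdős–Szekeres bound on Ramsey numbers gives
$$
\varepsilon d/2\le\binom{\omega+r}r\le(\omega+1)^{2/\varepsilon}.
$$

**Part 2.** Let $p$ be prime. Call a family of $(2p-1)$-subsets of $\{1,\dots,n\}$ *avoiding* if no two members meet in exactly $p-1$ points. The Frankl–Wilson theorem [FW81] states that an avoiding family has at most $\binom n{p-1}$ members.

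Take $n=\lfloor7p/2\rfloor$ and $M=\binom n{2p-1}$. By Stirling's formula,
$$
\frac{\log\binom n{p-1}}{\log M}\to\frac{\mathrm h(2/7)}{\mathrm h(4/7)}<0.9\qquad(p\to\infty),
$$
where $\mathrm h$ is the binary entropy. So for large $p$, an avoiding family contains at most a fraction $M^{-1/10}$ of the subsets.

Define $B(S,T)=(|S\cap T|-p+1)/p$, so that $B(S,S)=1$. With $k=2p-1$,
$$
|S\cap T|=\Big\langle\mathbf 1_S-\frac kn\mathbf 1,\ \mathbf 1_T-\frac kn\mathbf 1\Big\rangle+\frac{k^2}n,\qquad\frac{k^2/n-p+1}p\to\frac17.
$$
Thus $B-1/8$ is a positive semidefinite kernel for large $p$.

Since $\log M$ is asymptotically proportional to $p$, Bertrand's postulate lets us choose $p$ with $d^{\delta/5}\le M\le d^{\delta/2}$ for all large $d$. Put $m=\lceil50/\delta\rceil$. Give each vertex $i$ an independent uniform label $(S_i^1,\dots,S_i^m)$, and set
$$
A_{ij}=\prod_{r=1}^mB(S_i^r,S_j^r).
$$
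Join $i\ne j$ when $A_{ij}\ne0$. By the Schur product theorem, $A\succeq8^{-m}\mathbf 1\mathbf 1^T$. So the graph has $\theta\ge8^{-m}d$.

The labels of a clique lie in a product of $m$ avoiding families. There are at most $2^{mM}$ such products. Each contains a given label with probability at most $M^{-m/10}\le1/d$. The probability that some product contains the labels of $mM$ vertices is therefore at most
$$
2^{mM}\binom d{mM}d^{-mM}\le\frac{2^{mM}}{(mM)!}<1.
$$
Hence, for all large $d$, some choice of labels gives $\omega<mM\le d^\delta$. ∎
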